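\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{The Exact Mutual-Information Trade-off of Weak Private Information Retrieval with Many Servers or Two Files}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In weak private information retrieval (WPIR), a client downloads one of $M$ files from $N$ servers and accepts some leakage of the file index in return for a higher rate. We study the least mutual information leakage at a given rate, over all single-round, zero-error schemes for non-colluding servers. File sizes and answer sizes are unrestricted, and schemes may be nonlinear. For replicated storage, we determine the entire rate-privacy trade-off exactly, for every $M$ and all $N$ above a threshold that depends on $M$. The optimal scheme uses two answer sizes, and it strictly improves the best known trade-off. For smaller $N$ we determine part of the trade-off exactly: an interval of rates starting at the PIR capacity for all $N,M\ge2$, and an explicit such interval when $N\ge4$ and $3\le M\le2^{N-1}$. For two files, we determine the entire trade-off for every $(N,K)$-MDS storage code with $K<N$, including replication.
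\end{abstract}

\section{Introduction}

Private information retrieval (PIR) lets a client fetch a file from a set of servers without telling any of them which file it wants \cite{chor}. The \emph{rate} $R$ of a protocol is the file size divided by the expected download. For $M$ files replicated on $N$ non-colluding servers, Sun and Jafar \cite{sj} proved that the largest rate is
\begin{equation*}
C_{\rm PIR}=\left(1+N^{-1}+\cdots+N^{-(M-1)}\right)^{-1}.
\end{equation*}
Tian, Sun and Chen \cite{tsc} reached this rate with files of $N-1$ symbols; we call their construction the TSC scheme. Banawan and Ulukus \cite{bu} found the capacity for MDS-coded storage.

Weak PIR (WPIR) allows rates above $C_{\rm PIR}$ at the price of some leakage. Lin et al.\ \cite{lin} measured the leakage by the mutual information between the file index and a query, and biased the random choices of the TSC scheme. Qian, Zhou, Tian and Liu \cite{qian} optimized this bias and added a \emph{clean download} of the file from a single server. Theirs is the best trade-off we know of for replicated storage; see also \cite{zhao}. Anand, Seshadri, Krishnan and Kurri \cite{anand} time-shared the clean download with Sun-Jafar-type schemes, for replicated, MDS-coded and colluding servers. In terms of the \emph{overhead} $x=1/R-1$, their Theorem~1 achieves the leakage
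\begin{equation}\label{eq:old}
\rho=\frac{\ln M}{N}\left(1-\frac{x}{x_0}\right)_+,\qquad x_0=\frac1{C_{\rm PIR}}-1 .
\end{equation}

Much less is known about converses. The trade-offs of \cite{qian} and \eqref{eq:old} are optimal within their own families of schemes \cite{zhao,anand2}. The mutual information converse of \cite{lin} is shown there to be tight for $N=M=2$, with restricted alphabets and only one leaking server. Exact results are also known for a single server \cite{single}. To our knowledge, the optimum over all multi-server schemes had not been determined at any rate strictly between $C_{\rm PIR}$ and $1$.

Our main result is a formula for this optimum $\rho^*(x)$. Put $c=1/(N-1)$. For $\lambda\ge0$, let $\mu=\mu(\lambda)\in[0,c\lambda]$ be the unique value for which the recursion
\begin{equation}\label{eq:rec}
\phi_M=0,\qquad \phi_j=\min_{s\in\{c,1\}}\frac1s\ln\frac{M-(M-j)e^{\mu-\lambda s-\phi_{j+1}}}{j}\quad(1\le j<M)
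\end{equation}
ends with $\phi_1=\mu$. We prove that, for every $M\ge2$ and all $N\ge N_0(M)$,
\begin{equation}\label{eq:main}
\rho^*(x)=\frac1N\sup_{\lambda\ge0}\,\bigl(\mu(\lambda)-\lambda x\bigr)\qquad\text{for all }x\ge0 .
\end{equation}

The paper is organized as follows. Section~\ref{sec:scheme} presents a scheme in which sums of few files may be downloaded whole, while sums of many files are downloaded one symbol at a time (Theorem~\ref{thm:ach}). For every $N\ge3$ and $M\ge2$, this strictly improves the trade-off of \cite{qian} on a range of rates.

Section~\ref{sec:conv} proves the converse. We associate with each answer a fractional packing of sets of files, and compare the packings at different servers by an exchange argument. This gives the exact trade-off near $C_{\rm PIR}$ for all $N,M\ge2$ (Theorem~\ref{thm:low}), on an explicit range for $N\ge4$ and $3\le M\le2^{N-1}$ (Theorem~\ref{thm:mid}), and everywhere for $N\ge N_0(M)$ (Theorem~\ref{thm:all}).

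Section~\ref{sec:mds} solves the two-file problem for all MDS parameters $K<N$ (Theorem~\ref{thm:mds}). We do not treat collusion or maximal leakage.

\emph{Notation:} We write $[M]=\{1,\dots,M\}$ and $(z)_+=\max(z,0)$. For a set $U$, we abbreviate $U\cup\{i\}$ and $U\setminus\{i\}$ to $U+i$ and $U-i$. Leakage is in nats unless stated otherwise.

\section{System Model and Preliminaries}

Each of $N\ge2$ non-colluding servers stores the independent, uniform files $W_1,\dots,W_M$, of $L$ symbols each. The desired index $\theta$ is uniform on $[M]$. The client draws queries $Q_1,\dots,Q_N$ from finite sets, and $(\theta,Q_1,\dots,Q_N)$ is independent of the files. The answer $A_n$ is a function of $Q_n$ and the stored data, and its length is determined by $Q_n$. The client must recover $W_\theta$ without error. As in \cite{lin,anand}, the leakage is
\begin{equation*}
\rho=\frac1N\sum_{n=1}^N I(\theta;Q_n).
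\end{equation*}

Let $\rho^*(x)$ be the infimum of $\rho$ over all schemes, of any file size, with overhead at most $x$. It is nonincreasing, and it is convex by time-sharing. For $x>0$ it is therefore determined by the values $\inf(N\rho+\lambda x)$, $\lambda\ge0$, where the infimum is over all schemes.

\subsection{Admissible scores}

\begin{definition}
A vector $f\in\mathbb R^M$ is \emph{admissible} if $\sum_me^{f_m}\le M$. A pair $(v,g)$ of nonnegative numbers is \emph{$j$-admissible} if $je^v+(M-j)e^{-g}\le M$.
\end{definition}

Both conditions define convex sets. Let $D(p)$ be the divergence of a distribution $p$ on $[M]$ from the uniform one. By the variational formula for divergence, $f$ is admissible if and only if $\sum_mp_mf_m\le D(p)$ for all $p$. Hence, if each query $q$ to server $n$ is given an admissible \emph{score} $f(q)$, then
\begin{equation}\label{eq:var}
I(\theta;Q_n)\ge\mathbb E[f_\theta(Q_n)].
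\end{equation}

\subsection{Properties of the recursion}

For $0\le\mu\le c\lambda$, backward induction in \eqref{eq:rec} gives $\phi_1\ge\dots\ge\phi_M=0$ and $\phi_j\le\ln(M/j)$. Each $\phi_j$ is continuous, nonincreasing in $\mu$ and nondecreasing in $\lambda$, and it vanishes at $\mu=c\lambda$. So $\mu(\lambda)$ is well defined, continuous and nondecreasing. It tends to $\ln M$ as $\lambda\to\infty$. From now on $\mu=\mu(\lambda)$, and
\begin{equation*}
\eta=c\lambda-\mu,\qquad\omega_j=\eta+\phi_{j+1}.
\end{equation*}
We say that a size $s\in\{c,1\}$ is \emph{tight at level $j$} if it attains the minimum in \eqref{eq:rec}. The recursion can be restated as follows.

\begin{observation}\label{obs}
For $j<M$ and $s\in\{c,1\}$, the pair
\begin{equation*}
\bigl(s\phi_j,\ \lambda s-\mu+\phi_{j+1}\bigr)=\bigl(s\phi_j,\ \omega_js/c+(\mu-\phi_{j+1})(s/c-1)\bigr)
\end{equation*}
is $j$-admissible, with equality exactly when $s$ is tight at level $j$.
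\end{observation}

\section{A WPIR Scheme with Two Answer Sizes}\label{sec:scheme}

\subsection{Query generation and server responses}

Let $L=N-1$. The parameters are a distribution $(P_0,\dots,P_{M-1})$ and a \emph{profile} $s_1\ge\dots\ge s_M$ with entries in $\{c,1\}$. A query that involves $j$ files will have an answer of $s_jL$ symbols.

The client privately relabels the symbols of each file by an independent uniform permutation. It draws $j$ with probability $P_j$, and then a uniform $j$-subset $J$ of $[M]-\theta$. Put $Z_l=\sum_{i\in J}W_{i,l}$ for $l\in[L]$. The following requests go to distinct, uniformly chosen servers, and any remaining servers receive a null query.
\begin{itemize}
\item If $j\ge1$, one server is asked for $Z_1$ when $s_j=c$, and for $Z_1,\dots,Z_L$ when $s_j=1$.
\item The \emph{masked symbols} are $W_{\theta,l}+Z_1$ if only $Z_1$ was requested, and $W_{\theta,l}+Z_l$ otherwise. If $s_{j+1}=c$, then $N-1$ servers are asked for one masked symbol each. If $s_{j+1}=1$, one server is asked for all of them.
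\end{itemize}
Each server returns the sums it is asked for.

The profile $(c,\dots,c)$ is the TSC scheme, and $(1,\dots,1)$ is the two-server scheme of \cite{chor}. With $s_1=1$, the case $j=0$ is the clean download of \cite{qian}. The case $j=1$ then conceals it, because the same request is made for an undesired file.

\subsection{Correctness, rate and leakage}

The client subtracts the $Z_l$ from the masked symbols and obtains $W_\theta$. The overhead is $x=\sum_{j\ge1}P_js_j$.

\begin{theorem}\label{thm:ach}
Suppose that the profile has $s_j$ tight at level $j$ for every $j<M$. Choose
\begin{equation}\label{eq:P}
\frac{P_j}{P_{j-1}}=\frac{(M-j)\,e^{\mu-\lambda s_j-\phi_{j+1}}}{s_j\,j\,e^{s_j\phi_j}}\qquad(1\le j<M).
\end{equation}
Then the scheme satisfies $N\rho+\lambda x=\mu$.
\end{theorem}

\begin{IEEEproof}
Since the profile is nonincreasing, a query of size $1$ lists every symbol of each of its files once. Because of the permutations, any query therefore depends on $\theta$ only through its set of files. Null queries and queries on all $M$ files reveal nothing.

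For $1\le j<M$, a server sees a $j$-set that contains $\theta$ with probability $P_{j-1}/(Ns_j)$, and one that avoids $\theta$ with probability $P_j/N$. By \eqref{eq:P} and tightness, the posterior is $e^{s_j\phi_j}/M$ on each index in the set and $e^{\mu-\lambda s_j-\phi_{j+1}}/M$ on each other index. Hence
\begin{equation*}
N\rho=\sum_{j\ge0}P_j\phi_{j+1}+\sum_{j\ge1}P_j(\mu-\lambda s_j-\phi_{j+1})=\mu-\lambda x .
\end{equation*}
\end{IEEEproof}

\begin{remark}
For $N\ge3$, the trade-off of \cite[Theorem 2]{qian} ends in a line segment on which the clean download is used. No interior point of that segment, or of the segment in \eqref{eq:old}, is optimal. To see this, add the case $j=1$ with $s_1=1$ with probability $\epsilon$, and restore the overhead with $O(\epsilon)$ more clean downloads. The leakage through requests for a whole file falls by order $\epsilon\ln(1/\epsilon)$, while the remaining leakage grows by at most $O(\epsilon)$, by convexity. For example, at $N=3$, $M=2$ and $R=7/8$, the leakage is about $0.190$ bits in \cite{anand} and $0.165$ bits in \cite{qian}. The optimum, by Theorem~\ref{thm:mds}, is about $0.136$ bits.
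\end{remark}

\section{Converse for Replicated Servers}\label{sec:conv}

We now prove $N\rho+\lambda x\ge\mu$ for arbitrary schemes, in the ranges stated in the introduction. We may assume $\lambda>0$.

\subsection{Reduction to a single outcome}

Measure information about the files in units of one file. For a fixed query with answer $A$, put $\iota(U)=I(A;W_U)$ and $d=\iota([M])=H(A)\le M$. The files are independent, so $\iota$ is nondecreasing and supermodular, with $\iota(\emptyset)=0$ and $\iota(U+i)-\iota(U)\le1$.

An \emph{outcome} is a value $(m,q_1,\dots,q_N)$ of $(\theta,Q_1,\dots,Q_N)$ that has positive probability. Given an outcome, we index by $n$ the quantities belonging to $q_n$, and define
\begin{gather*}
a_n=\iota_n(\{m\}),\qquad b_n=\iota_n([M]-m),\qquad\alpha=\sum_na_n,\qquad X=\sum_nd_n-1,\\
\xi_n=X-d_n+a_n,\qquad B=\sum_n\xi_n=X/c-1+\alpha .
\end{gather*}
We have $\mathbb E[X]\le x$. By \eqref{eq:var}, it suffices to give each query an admissible score such that every outcome satisfies
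\begin{equation}\label{eq:goal}
\Sigma:=\sum_nf_m(q_n)+\lambda X-\mu\ge0 .
\end{equation}
The only consequence of correctness that we use is the basic step of the converse in \cite{sj}, applied to one outcome.

\begin{claim}\label{cl:sj}
For every server $n$ and every $U\subseteq[M]-m$,
\begin{equation*}
d_n-\iota_n(U+m)\le X-\sum_k\iota_k(U).
\end{equation*}
In particular, $\xi_n\ge0$, $B\ge(X/c-1)_+$ and $\sum_nb_n\le X$.
\end{claim}

\begin{IEEEproof}
The answers determine $W_m$, so
\begin{equation*}
\sum_kH(A_k|W_U)\ge H(A_{[N]}|W_U)=1+H(A_{[N]}|W_{U+m})\ge1+H(A_n|W_{U+m}).
\end{equation*}
This is the inequality. For the consequences, take $U=\emptyset$ and $U=[M]-m$.
\end{IEEEproof}

\subsection{Packings and their scores}

Our first lemma is a one-sided Shearer-type inequality. Related inequalities for indicator vectors appear in \cite{dkm}.

\begin{lemma}\label{lem:sh}
For each nonempty proper subset $J$ of $[M]$, let $(v_J,g_J)$ be $|J|$-admissible and let $\beta_J\ge0$. If $\sum_{J\ni i}\beta_J\le1$ for all $i$, then $f_i=\sum_{J\ni i}\beta_Jv_J-\sum_{J\not\ni i}\beta_Jg_J$ is admissible.
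\end{lemma}

\begin{IEEEproof}
Fix a distribution $p$. Put $w_i=p_i-1/M$, with positive and negative parts $w_i^\pm$ of common total $V$. Let $\varphi(z)=z\ln z-z+1$. Then $D(p)=D_++D_-$, where $D_\pm=\frac1M\sum_i\varphi(1\pm Mw_i^\pm)$.

Consider $E_J=v_Jp(J)-g_J(1-p(J))$, and let $j=|J|$. If $w(J)\le0$, then $E_J\le0$. Otherwise $E_J$ is at most the binary divergence
\begin{equation*}
\frac jM\,\varphi\Bigl(1+\frac{Mw(J)}j\Bigr)+\frac{M-j}M\,\varphi\Bigl(1-\frac{Mw(J)}{M-j}\Bigr).
\end{equation*}
As $w(J)\le w^+(J)$, convexity bounds the first term by $\frac1M\sum_{i\in J}\varphi(1+Mw_i^+)$. Put $\tau_J=w^+(J)/V\le1$. Then $w(J)=\tau_JV-w^-(J)\le\tau_Jw^-([M]\setminus J)$, so convexity and $\varphi(1)=0$ bound the second term by $\tau_JD_-$. Since $\sum_J\beta_J\tau_J\le1$, we get $\sum_J\beta_JE_J\le D_++D_-$.
\end{IEEEproof}

\begin{definition}
A \emph{packing} of a query is a family of masses $t_J\ge0$, indexed by the nonempty $J\subseteq[M]$, such that $t_{\{i\}}=\iota(\{i\})$ for all $i$ and $\sum_{J\subseteq U}t_J\le\iota(U)$ for all $U$. It is \emph{optimal} if it maximizes $\sum_J\phi_{|J|}t_J$.
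\end{definition}

Packings exist by supermodularity. For each query we fix an optimal one, with $t_{[M]}=0$. This choice does not depend on $m$.

Let $0\le\psi_j\le\phi_{j+1}$ be parameters, and put $\Lambda=\max_{1\le j<M}\binom{M-1}j\psi_j$. For an outcome with packings $t^1,\dots,t^N$, define
\begin{equation*}
G=\sum_n\sum_{J\ni m,\ |J|\ge2}\phi_{|J|}t^n_J,\qquad\Phi=\frac1c\sum_n\sum_{J\not\ni m}\psi_{|J|}t^n_J .
\end{equation*}
Claim~\ref{cl:sj} gives two bounds that we use repeatedly:
\begin{equation}\label{eq:load}
\sum_n\sum_{J\not\ni m}t^n_J\le X,\qquad\sum_{J\ni i}t^n_J\le d_n-a_n\le X\quad(i\ne m).
\end{equation}

\begin{lemma}\label{lem:ex}
For optimal packings, every outcome satisfies the following.
\begin{enumerate}
\item $G\ge\Phi-\Lambda B$.
\item $G\ge\phi_2\bigl(t^k_{\{i\}}/c-B\bigr)$ for every server $k$ and every $i\ne m$.
\item $\sum_{J\ni m}\phi_{|J|}t^n_J\ge\phi_{|U|}\bigl(\iota_n(U)-\iota_n(U-m)\bigr)$ for every server $n$ and every $U\ni m$.
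\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Fix $n$. For nonempty $J\subseteq[M]-m$, put $u_J=\sum_{k\ne n}t^k_J$ and define, in order of increasing size,
\begin{equation*}
r_J=\min\Bigl\{u_J,\ \Bigl(\xi_n-\sum_{J'\subsetneq J}r_{J'}\Bigr)_+\Bigr\}.
\end{equation*}
Replace each $t^n_{J+m}$ by $u_J-r_J$, and keep all other masses.

We check that the result is a packing. For $U\subseteq[M]-m$, its mass inside $U+m$ is at most $a_n+\iota_n(U)+\sum_{J\subseteq U}(u_J-r_J)$. If the last sum is zero, this is at most $\iota_n(U+m)$ by supermodularity. Otherwise some $J\subseteq U$ has $r_J<u_J$, which forces $\sum_{J\subseteq U}r_J\ge\xi_n$. The mass is then at most $a_n+\sum_k\iota_k(U)-\xi_n\le\iota_n(U+m)$, by Claim~\ref{cl:sj}. Optimality of $t^n$ now gives
\begin{equation}\label{eq:ex}
\sum_{J\ni m,\ |J|\ge2}\phi_{|J|}t^n_J\ge\sum_{J\not\ni m}\phi_{|J|+1}(u_J-r_J).
\end{equation}

If $r_J>0$, then $\sum_{J'\subseteq J}r_{J'}\le\xi_n$. So the $r_J$ add up to at most $\xi_n$ along every chain. Averaging over the maximal chains of $[M]-m$, as in Lubell's argument \cite{lubell}, gives $\sum_Jr_J/\binom{M-1}{|J|}\le\xi_n$. The right side of \eqref{eq:ex} is thus at least $\sum_J\psi_{|J|}u_J-\Lambda\xi_n$. Summing over $n$ proves 1). For 2), keep only the term $J=\{i\}$ in \eqref{eq:ex} and sum over $n\ne k$.

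Part 3) is trivial for $U=\{m\}$. Otherwise, delete the masses on all sets that properly contain $\{m\}$, and put mass $\iota_n(U)-\iota_n(U-m)-a_n$ on $U$. By supermodularity this is a packing. Optimality and $\phi_1\ge\phi_{|U|}$ give 3).
\end{IEEEproof}

We now turn packings into scores. Take further parameters $0\le\eta'\le\eta$, $\nu_j\ge0$ and $S_j\ge c$, and put
\begin{equation*}
\pi_j(s)=\bigl(s\phi_j,\ (\eta'+\psi_j)s/c+\nu_j(s/c-1)\bigr).
\end{equation*}

\begin{lemma}\label{lem:score}
Suppose that $\pi_j(c)$ and $\pi_j(S_j)$ are $j$-admissible for all $j<M$. Let $t$ be any packing with $t_{[M]}=0$. Let the weights $\beta_J$ satisfy $t_J/S_{|J|}\le\beta_J\le t_J/c$ and $\sum_{J\ni i}\beta_J\le1$ for all $i$. Then
\begin{equation}\label{eq:score}
f_i=\sum_{J\ni i}\phi_{|J|}t_J-\sum_{J\not\ni i}\Bigl[(\eta'+\psi_{|J|})\frac{t_J}c+\nu_{|J|}\Bigl(\frac{t_J}c-\beta_J\Bigr)\Bigr]
\end{equation}
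is admissible. If all queries of an outcome are scored in this way, then
\begin{equation}\label{eq:acc}
\Sigma\ge\mu B+G-\Phi-\Pi,\qquad\text{where }\ \Pi=\sum_n\sum_{J\not\ni m}\nu_{|J|}\bigl(t^n_J/c-\beta^n_J\bigr).
\end{equation}
If moreover the packings are optimal, and $\nu_j=\nu$ and $S_j\ge d$ for all $j$, then the \emph{proportional weights} $\beta_J=t_J/\max\{c,\max_{i\in J}\sum_{J'\ni i}t_{J'}\}$ are allowed and give
\begin{equation}\label{eq:prop}
\Sigma\ge(\mu-\Lambda-\nu)B .
\end{equation}
\end{lemma}

\begin{IEEEproof}
By convexity, $\pi_j(s)$ is $j$-admissible for $c\le s\le S_j$. Apply Lemma~\ref{lem:sh} to the pairs $\pi_{|J|}(t_J/\beta_J)$ with $t_J>0$. This shows that \eqref{eq:score} is admissible.

By \eqref{eq:load}, $\sum_nf_m(q_n)\ge\mu\alpha+G-\eta X/c-\Phi-\Pi$. Since $\lambda=(\mu+\eta)/c$, this is \eqref{eq:acc}.

The proportional weights clearly meet the constraints. By \eqref{eq:load}, they satisfy $\beta_J\ge t_J/\max\{c,X\}$ whenever $m\notin J$. Hence $\Pi\le\nu(X/c-1)_+\le\nu B$, and Lemma~\ref{lem:ex} gives \eqref{eq:prop}.
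\end{IEEEproof}

\subsection{Exact trade-offs starting at the PIR capacity}

In this subsection we take $\eta'=\eta$ and $\psi_j=\phi_{j+1}$. Then $\pi_j(c)$ is $j$-admissible by Observation~\ref{obs}.

\begin{theorem}\label{thm:low}
For all $N,M\ge2$ there is a $\lambda_0>0$ such that the minimum of $N\rho+\lambda x$ over all schemes is $\mu(\lambda)$ for $\lambda\le\lambda_0$. Consequently, $N\rho^*(x)=\max_{\lambda\le\lambda_0}(\mu(\lambda)-\lambda x)$ on an interval $[x',x_0]$ with $x'<x_0$.
\end{theorem}

\begin{IEEEproof}
For small $\eta>0$, run \eqref{eq:rec} with $s=c$ only and with $\mu-\lambda c$ replaced by $-\eta$. Then set $\mu=\phi_1$ and $\lambda=(\mu+\eta)/c$. We have $\phi_j=\dot\phi_j\eta+O(\eta^2)$, where $cj\dot\phi_j=(M-j)(1+\dot\phi_{j+1})$. Thus $\binom{M-1}j\dot\phi_{j+1}<\binom{M-1}{j-1}\dot\phi_j$. So there is a fixed $\epsilon>0$ with $\Lambda\le(1-2\epsilon)\mu$ for all small $\eta$.

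Take $\nu_j=\epsilon\mu$ and $S_j=M$. For the pair $(v,g)=\pi_j(M)$ and small $\eta$,
\begin{equation*}
je^v+(M-j)e^{-g}-M=-(M-j)\epsilon\mu(M/c-1)+O(\eta^2)<0 .
\end{equation*}
By convexity $\pi_j(1)$ is also $j$-admissible. As $\nu_j<\mu-\phi_{j+1}$, the size $s=1$ does not lower the minimum in \eqref{eq:rec}, and it is not tight if $N\ge3$. Our numbers are therefore the solution of \eqref{eq:rec} for this $\lambda$.

Now \eqref{eq:prop} proves \eqref{eq:goal}, and Theorem~\ref{thm:ach} with the profile $(c,\dots,c)$ gives equality. By \eqref{eq:P}, the overhead $c(1-P_0)$ is continuous in $\lambda$, equals $x_0$ at $\lambda=0$, and is smaller for $\lambda>0$.
\end{IEEEproof}

So the optimized TSC scheme of \cite{qian} is optimal among all schemes at low leakage. We next follow the trade-off until the larger size enters.

Let $N,M\ge3$, and let $\lambda_1$ be the least $\lambda>0$ at which $s=1$ is tight at level $1$. It is positive by the last proof. It is finite because the term $s=c$ at level $1$ tends to $(\ln M)/c$ as $\lambda\to\infty$. At $\lambda_1$, the number $z=e^\mu>1$ satisfies
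\begin{equation*}
M-z=(M-1)e^{\mu-\lambda-\phi_2}\le(M-1)z^{2-N}\le(M-1)/z .
\end{equation*}
This forces $z\ge M-1$, and therefore
\begin{equation}\label{eq:mu1}
\ln M-\mu(\lambda_1)\le M/z-1\le(M-1)^{2-N}.
\end{equation}
Let $x_1$ be the overhead given by \eqref{eq:P} at $\lambda_1$ for the profile $(1,c,\dots,c)$. Here $P_1\le M/z-1$ and $P_j\le P_1\binom{M-2}{j-1}(N-1)^{j-1}$, so $x_1\le N^{M-2}(M-1)^{2-N}$.

\begin{theorem}\label{thm:mid}
Let $N\ge4$ and $3\le M\le2^{N-1}$. The minimum of $N\rho+\lambda x$ over all schemes is $\mu(\lambda)$ for $\lambda\le\lambda_1$, and $N\rho^*(x)=\max_{\lambda\le\lambda_1}(\mu(\lambda)-\lambda x)$ for all $x\ge x_1$.
\end{theorem}

\begin{IEEEproof}
Take $(\nu_1,S_1)=(\mu-\phi_2,1)$, and $(\nu_j,S_j)=(\mu/4,2)$ for $j\ge2$. The pair $\pi_1(1)$ is $1$-admissible by Observation~\ref{obs}.

\emph{Step 1: estimates.} The size $c$ is tight at level $1$, so $\omega_1=\ln\frac{M-1}{M-e^{c\mu}}$. Since $e^{c\mu}\le\min\{2,M^{1/3}\}$ and $c\le1/3$,
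\begin{equation}\label{eq:58}
(M-1)\omega_1\le\frac{M-1}{M-M^{1/3}}\,(e^{c\mu}-1)\le1.29\,\frac{c\mu}{\ln2}\le\frac58\mu .
\end{equation}
For $M\ge4$ we use the resulting bound $\phi_2\le5\mu/(8(M-1))$. For $M=3$, note that $\omega_1$ is a convex function of $c\mu$ that vanishes at $0$ and is below $1/4$ at $\frac13\ln3$. Also $\eta\ge2c\phi_2$, because $(c\phi_2,\eta)$ is $2$-admissible. Hence $\phi_2\le\omega_1/(1+2c)\le0.15\mu/\ln3$. In both cases $\phi_2\le\mu/4$.

These bounds imply
\begin{equation}\label{eq:two}
\frac j{M-j}\,(e^{2\phi_j}-1)\le1-e^{-5\mu/4}
\end{equation}
for $j=2$. Indeed, after substituting the bound on $\phi_2$, convexity in $\mu$ reduces the check to $\mu=\ln M$. There the two sides are separated by $0.72$ for $M=3$ and by $0.8$ for $M=4$. As $M$ grows further, the left side decreases and the right side increases.

As $\nu_j(2/c-1)\ge5\mu/4$, inequality \eqref{eq:two} makes $\pi_j(2)$, and hence $\pi_j(1)$, $j$-admissible. Since $\nu_j<\mu-\phi_{j+1}$, it also shows that $c$ is the tight size at level $j$. Now
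\begin{equation*}
\frac j{M-j}\,(e^{2\phi_j}-1)\le\frac{e^{2\phi_j}-1}{e^{c\phi_j}-1}\,(1-e^{-\omega_j}),
\end{equation*}
with equality at $j=2$, and the right side is nonincreasing in $j$. So \eqref{eq:two} holds for all $2\le j<M$, and $c$ is tight at every level. Finally,
\begin{equation*}
\frac{(M-j)\omega_j}{j\phi_j}=\frac{\omega_j}{1-e^{-\omega_j}}\cdot\frac{e^{c\phi_j}-1}{\phi_j}
\end{equation*}
is nonincreasing in $j$, so it is at most $5/8$ by \eqref{eq:58}. This gives $\Lambda\le5\mu/8$.

\emph{Step 2: achievability.} Theorem~\ref{thm:ach} applies to the profile $(c,\dots,c)$ for $\lambda\le\lambda_1$, and also to $(1,c,\dots,c)$ at $\lambda_1$. Continuity in $\lambda$ and time-sharing at $\lambda_1$ cover every overhead between $x_0$ and $x_1$. It remains to prove \eqref{eq:goal}.

\emph{Step 3: scores.} Write $t_i$ and $\beta_i$ for $t_{\{i\}}$ and $\beta_{\{i\}}$. If the non-singleton masses of the optimal packing add up to more than $1-\max_it_i$, scale them down to this total. We call this \emph{trimming}; it removes mass at most $(d-1)_+$. For the trimmed packing put $T_i=\sum_{J\ni i,\,|J|\ge2}t_J\le1-t_i$, and choose
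\begin{equation*}
\beta_i=\min\Bigl\{\frac{t_i}c,\ 1-\frac{T_i}2\Bigr\},\qquad\beta_J=t_J\min\Bigl\{\frac1c,\ \min_{i\in J}\frac{1-\beta_i}{T_i}\Bigr\}\quad(|J|\ge2,\ t_J>0).
\end{equation*}
Then $\beta_i\ge t_i$, $\beta_J\ge t_J/2$ and $\sum_{J\ni i}\beta_J\le1$, so \eqref{eq:acc} holds for the trimmed packings. Note that $\Phi\le\phi_2X/c$. In an outcome, call a singleton $\{i\}\ne\{m\}$ at some server \emph{heavy} if $\beta_i<t_i/c$.

\emph{Step 4: no heavy singleton.} Assign each $J\not\ni m$ with $\beta_J<t_J/c$ to an index $i$ that attains its minimum. At one server, let $T'$ be the mass assigned to $i$. If $T'>0$, the sum of $t_J/c-\beta_J$ over these sets is
\begin{equation*}
\frac{T'}{T_i}\Bigl(\frac{t_i+T_i}c-1\Bigr)\le\frac{t_i+T'}{t_i+T_i}\Bigl(\frac{t_i+T_i}c-1\Bigr)\le(t_i+T')\Bigl(\frac1c-\frac1X\Bigr),
\end{equation*}
by \eqref{eq:load}. Summing gives $\Pi\le\mu B/4$. If nothing was trimmed, then $G-\Phi\ge-5\mu B/8$ by Lemma~\ref{lem:ex}. Otherwise $X+\alpha\ge d_n>1$ for some $n$. Then $B\ge X/c-X\ge X/(2c)$, so $\Phi\le\mu B/2$. In both cases $\Sigma\ge0$.

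\emph{Step 5: one heavy singleton.} Let its mass be $a$, and put $Y=X-a$. By \eqref{eq:load},
\begin{equation*}
\Pi\le(\mu-\phi_2)(a/c-1+Y/2)+\tfrac\mu4\,Y(1/c-1/2).
\end{equation*}
The total mass removed by trimming is at most $\sum_n(d_n-1)_+\le(X+\alpha-1)_+\le Y+\alpha$. For the first inequality, use $d_n\le X+a_n$ if one term is positive, and $\sum_nd_n=X+1$ if several are. So Lemma~\ref{lem:ex} gives $G\ge\phi_2(a/c-B-Y-\alpha)$. Substituting in \eqref{eq:acc},
\begin{equation*}
\Sigma\ge(\mu-2\phi_2)\alpha+Y\Bigl[\Bigl(\frac{3\mu}4-\phi_2\Bigr)\Bigl(\frac1c-\frac12\Bigr)-\phi_2\Bigl(\frac1c+1\Bigr)\Bigr].
\end{equation*}
The bracket is at least $\frac\mu4(1/c-2)\ge0$.

\emph{Step 6: several heavy singletons.} Take two of them, with masses $a,a'$, and put $Y=X-a-a'$. Their values of $T_i$ are at most $1-a$ and $X-a'$, so their weights add up to at least $(3-Y)/2$. Each $J\not\ni m$ contributes at most $\mu t_J/c-(\mu-\phi_2)\beta_J$ to $\Phi+\Pi$. The other such sets have total mass at most $Y$ and satisfy $\beta_J\ge t_J/2$. Hence
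\begin{equation*}
\Phi+\Pi\le\mu X/c-\tfrac32(\mu-\phi_2)\le\mu(X/c-1)\le\mu B,
\end{equation*}
and again $\Sigma\ge0$.
\end{IEEEproof}

\begin{remark}
For $N=5$ and $M=3$, numerical evaluation gives $\lambda_1\approx4.55$ and $x_1\approx0.026$. Theorem~\ref{thm:mid} then covers all rates from $C_{\rm PIR}\approx0.806$ to about $0.974$.
\end{remark}

\subsection{The entire trade-off for many servers}

\begin{theorem}\label{thm:all}
For every $M\ge2$ there is an $N_0(M)$ such that \eqref{eq:main} holds for all $N\ge N_0(M)$.
\end{theorem}

\begin{IEEEproof}
The case $M=2$ is Theorem~\ref{thm:mds} with $K=1$, so fix $M\ge3$. We show that the minimum of $N\rho+\lambda x$ is $\mu$ for every $\lambda$. This gives \eqref{eq:main} for $x>0$. At $x=0$, let $\lambda\to\infty$ and compare with the clean download.

By Theorem~\ref{thm:mid} we may assume $\lambda\ge\lambda_1$. Then \eqref{eq:mu1} gives $\mu=\ln M-o(1/N)$, and $\lambda\ge\mu/c$. All asymptotic notation refers to $N\to\infty$ and is uniform in $\lambda$ and in the scheme. We take $N$ large throughout; in particular $\mu\ge1$.

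\emph{Step 1: achievability.} Suppose that $s=1$ is tight at a level $j+1<M$. Then $\phi_{j+1}=\ln\frac M{j+1}-o(1)$. The term $s=c$ at level $j$ is then of order $1/c$, so $s=1$ is tight at level $j$ too. Hence the tight sizes can be chosen nonincreasing, and Theorem~\ref{thm:ach} applies.

\emph{Step 2: scores of big queries.} Call a query \emph{big} if $d>10c$, and \emph{small} otherwise. The \emph{core} of a big query is a set $C$ of least size $k$ such that $z=d-\iota(C)\le3c$. Among such sets we choose one with least $z$. If $k=M$, use the zero score and put $v=0$. Otherwise put
\begin{equation*}
y=\iota(C)-z>4c,\qquad g=\lambda y-\mu+\phi_{k+1}\ge3,
\end{equation*}
and define $v$ by $ke^v+(M-k)e^{-g}=M$. The score is $v$ on $C$ and $-g$ elsewhere, which is admissible.

The definition of $v$ and Bernoulli's inequality give $e^v\ge(1-e^{-g})M/k$ and $v\ge(1-e^{-g})\ln(M/k)$. Hence
\begin{equation}\label{eq:v1}
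v\ge\ln(0.9M/k),\qquad v\ge0.9\,\phi_k .
\end{equation}
As a function of $y\ge4c$, $v$ is concave and increasing, and $v\ge\phi_k$ at $y=1$ by Observation~\ref{obs}. Therefore $v\ge\phi_k(1+\min\{y,1\})/2$.

We claim that, whenever $d-\iota(U)\le\delta\le3c$,
\begin{equation}\label{eq:v2}
k\le|U|\qquad\text{and}\qquad v\ge\phi_{|U|}\Bigl(\frac{1+\min\{d,1\}}2-\delta\Bigr).
\end{equation}
The first part holds by the choice of $C$. If $k=|U|$, then $y\ge d-2\delta$, and the second part follows. If $k<|U|$ and $d\le1/2$, it follows from \eqref{eq:v1}. If $k<|U|$ and $d>1/2$, then $g\to\infty$, so $v=\ln(M/k)-o(1)\ge\phi_{|U|}$.

\emph{Step 3: scores of small queries.} Take $\eta'=\min\{\eta,2c\}$, $\psi_j=\min\{\phi_{j+1},2c\}$, $\nu_j=3c$ and $S_j=10c$. For $s\le1/2$ the pair $(s\phi_j,2s)$ is $j$-admissible, because $j(M/j)^s\le j+s(M-j)$ and $e^{-2s}\le1-s$. Together with Observation~\ref{obs}, this verifies the hypothesis of Lemma~\ref{lem:score}. Start from the score \eqref{eq:score} of the optimal packing with proportional weights. Its entries are $O(c)$, the amount subtracted at index $i$ is at most $7\iota([M]-i)$, and $\Lambda=O(c)$.

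We add a correction. Put
\begin{equation*}
\gamma=\ln\frac{4(M-1)}M<\min\{\ln4,\ln M\},\qquad h(i)=d-\iota([M]-i),\qquad C^*=\{i:h(i)>c\}.
\end{equation*}
If $C^*\ne\emptyset$, let $\sigma=\min\{1,\max_ih(i)/c-1\}$. Lower the score of each $i\notin C^*$ by
\begin{equation*}
\ell_i=\gamma\,\frac{\iota([M]-i)}c\cdot\frac\sigma{1+\sigma}.
\end{equation*}
Raise the scores on $C^*$ by the common amount that keeps $\sum_ie^{f_i}$ unchanged. This amount is at least
\begin{equation}\label{eq:raise}
\ln\Bigl(1+\frac{1-o(1)}{|C^*|}\sum_{i\notin C^*}(1-e^{-\ell_i})\Bigr).
\end{equation}

Consider an outcome. If the correction lowers $f_m$ at server $n$, then $c(1+\sigma)\le\max_{i\ne m}h_n(i)\le d_n-a_n\le X$. So the corrections lower $\Sigma$ by at most $\gamma(X/c-1)_+\le\gamma B$. At a small server, write $f_m$ as a nonnegative \emph{gain} minus a \emph{loss}. The gain is $\sum_{J\ni m}\phi_{|J|}t_J$ plus any raise. As $\gamma/2<\ln2$, the loss is at most
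\begin{equation}\label{eq:loss}
(\gamma/2+7c)\,b_n/c\le\bigl(\mu-\ln(M/2)\bigr)\,b_n/c\le(\ln2)\,b_n/c .
\end{equation}
A big server with $m\in C$ has gain $v$ and no loss. We call a big server with $m\notin C$ a \emph{decoy}.

\emph{Step 4: outcomes without decoys.} The total loss is at most $(\ln2)X/c\le\frac23\lambda X$. This proves \eqref{eq:goal} if $X\ge3c$. Let $X<3c$. Then \eqref{eq:v2} applies to each big server with $U=\{m\}$ and $\delta=X$. There are three cases.
\begin{itemize}
\item With no big server, \eqref{eq:prop} gives $\Sigma\ge(\mu-\gamma-O(c))B\ge0$.
\item With two or more, their gains exceed $\mu$ by \eqref{eq:v1}, so $\Sigma\ge0$.
\item With exactly one, say server $n$, its gain is at least $\mu a_n+\mu(1-a_n)/2-\mu X$. Thus
\begin{equation*}
\Sigma\ge(\mu-\gamma)B+\mu(1-a_n)/2-(\mu+7)X .
\end{equation*}
The nonnegative numbers $B$ and $1-a_n$ add up to at least $X/c$, so $\Sigma\ge0$.
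\end{itemize}

\emph{Step 5: outcomes with decoys.} Let $\mathcal D\ne\emptyset$ be the set of decoys, and put
\begin{equation*}
U=\{m\}\cup\bigcup_{n\in\mathcal D}C_n,\qquad\delta=X-\sum_{n\in\mathcal D}\iota_n(C_n),\qquad\zeta=\sum_{n\in\mathcal D}z_n,\qquad u=\frac{\delta+\zeta}c .
\end{equation*}
By Claim~\ref{cl:sj}, $\sum_{n\notin\mathcal D}b_n\le\delta$, and $d_n-\iota_n(U)\le\delta$ for every $n$. Also $\sum_nh_n(m)=X+1-\sum_nb_n\ge1$, and a decoy has $h_n(m)\le z_n$. Hence
\begin{equation}\label{eq:h}
\sum_{n\notin\mathcal D}h_n(m)\ge1-\zeta .
\end{equation}
Let $\Gamma\ge0$ be the total gain outside $\mathcal D$. Using $\sum_{\mathcal D}y_n=X-cu$, $\lambda c\ge\mu$ and \eqref{eq:loss}, we obtain
\begin{equation}\label{eq:dec}
\Sigma\ge\Gamma+u\ln(M/2)-\Delta,\qquad\text{where }\ \Delta=\sum_{n\in\mathcal D}\phi_{k_n+1}-(|\mathcal D|-1)\mu .
\end{equation}
Since $\Delta\le\phi_2\le\ln(M/2)$, we may assume $u<1$. Put $j=|U|\ge2$.

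Suppose first that there is one decoy, so that $\Delta=\phi_j$. Every other server gains at least $\phi_j(h_n(m)-\delta)$. For a small server this is part 3) of Lemma~\ref{lem:ex}. For a big one it follows from \eqref{eq:v2}, as $h_n(m)\le\min\{d_n,1\}$. By \eqref{eq:h}, $\Gamma\ge\phi_j(1-\zeta-\delta/c)\ge\phi_j(1-u)$. So \eqref{eq:dec} gives $\Sigma\ge0$.

Suppose now that there are at least two decoys. The product $\kappa=\prod_{\mathcal D}(k_n+1)$ satisfies $\kappa\ge4$ and $\kappa\ge\frac43(1+\sum_{\mathcal D}k_n)\ge\frac43j$. Moreover $\Delta\le\ln(M/\kappa)+o(1)$. If some server outside $\mathcal D$ is big, then \eqref{eq:v1} and \eqref{eq:v2} give $\Gamma\ge\ln(0.9M/j)\ge\Delta$.

Otherwise, the sum in \eqref{eq:h} runs over at most $N-2$ servers, all small. So the values $\sigma$ of those with $h_n(m)>c$ add up to at least $1-\zeta/c$. At such a server, each $i\notin U$ has $h_n(i)\le\delta<c$. Hence $m\in C^*\subseteq U$. Since $d_n\ge c(1+\sigma)$, we also get $\ell_i\ge\gamma\sigma(1-\delta/c)$ for $i\notin U$. Over these servers, the lower bounds on $\ell_i$ add up to at least $\gamma(1-u)$. The functions $\ln(1+w)$ and $1-e^{-w}$ are subadditive on $w\ge0$, so \eqref{eq:raise} yields
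\begin{equation*}
\Gamma+u\ln\frac M2\ge\ln\Bigl(1+\frac{M-j}j\bigl(1-e^{-\gamma(1-u)}\bigr)\Bigr)+u\ln\frac M2-o(1).
\end{equation*}
Apart from the $o(1)$ term, the right side is concave in $u\in[0,1]$. At $u=1$ it equals $\ln(M/2)$. At $u=0$ it equals
\begin{equation*}
\ln\frac Mj+\ln\Bigl(1-\frac{M-j}{4(M-1)}\Bigr)\ge\ln\frac Mj+\ln\Bigl(\frac34+\frac1{4(M-1)}\Bigr).
\end{equation*}
Both values exceed $\ln(M/\kappa)$ by at least a positive constant that depends only on $M$. So \eqref{eq:dec} gives $\Sigma\ge0$.
\end{IEEEproof}

\section{Extension to MDS-Coded Servers with Two Files}\label{sec:mds}

We now use the storage model of \cite{bu,anand}. Each file is cut into stripes of $K$ symbols, and each stripe is encoded by an $(N,K)$ MDS code. A server holds one coded symbol of every stripe. These symbols form its \emph{share} of the file, and any $K$ shares are independent. In this section $c=K/(N-K)$ and $g(v)=-\ln(2-e^v)$.

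\begin{theorem}\label{thm:mds}
Let $M=2$, $1\le K<N$ and $x\ge0$. If $2K\le N$, then
\begin{equation*}
\frac NK\rho^*(x)=\sup_{0\le\mu<\ln2}\Bigl[\mu-x\max_{s\in\{c,1\}}\frac{\mu+g(s\mu)}s\Bigr].
\end{equation*}
If $2K>N$, then
\begin{equation*}
\frac NK\rho^*(x)=\sup_{0\le\mu<\ln2,\ \lambda\ge0}\Bigl[\min\Bigl\{\mu,\ \lambda-\frac{g(\mu)}c,\ \mu+\frac{\lambda-g(\mu)}c\Bigr\}-\lambda x\Bigr].
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Measure information in units of one share, and write $\bar w=\frac1K\sum_nw_n$. Fix an outcome, with $m=1$ by symmetry. Put
\begin{equation*}
a_n=I(A_n;W_1),\quad b_n=I(A_n;W_2),\quad y_n=H(A_n|W_1),\quad h_n=H(A_n|W_2).
\end{equation*}
These lie in $[0,1]$, and satisfy $b_n\le y_n$ and $a_n+y_n=b_n+h_n$. Let $X=\bar a+\bar y-1$, so that $\mathbb E[X]\le x$. Decodability gives $\bar h\ge1$, that is, $\bar b\le X$. Any $K$ answers are independent given $W_1$. So every $K$-set $\mathcal K$ of servers satisfies
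\begin{equation}\label{eq:mds}
\sum_{n\in\mathcal K}y_n\le KX,\qquad\text{equivalently}\qquad K\bar a\ge K-\sum_{n\notin\mathcal K}y_n .
\end{equation}

\emph{Converse for $2K\le N$.} Given $\mu$, let $\lambda$ be the maximum in the statement and put $\eta=c\lambda-\mu\ge0$. The pair $(s\mu,\ \eta s/c+\mu(s/c-1)_+)$ is $1$-admissible at $s=0,c,1$, and hence on $[0,1]$. By Lemma~\ref{lem:sh}, the score $f_1=\mu a-\eta b/c-\mu(b/c-1)_+$, with $f_2$ defined symmetrically, is admissible. To prove $\bar f_1+\lambda X\ge\mu$, it suffices to show that
\begin{equation}\label{eq:mds2}
\sum_n(b_n/c-1)_+\le K(\bar a+X/c-1).
\end{equation}
Let $p$ servers have $b_n>c$. If $p\ge K$, then \eqref{eq:mds2} follows from $\bar b\le X$. Otherwise, complete these servers to a $K$-set $\mathcal K$ by adding those with the largest $y_n$. Let $y_0$ be the smallest value added. By \eqref{eq:mds},
\begin{equation*}
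K\bar a\ge K(1-y_0/c)_+\ge(K-p)(1-y_0/c),\qquad KX\ge\sum_{n:\,b_n>c}b_n+(K-p)y_0 .
\end{equation*}
Together these give \eqref{eq:mds2}.

\emph{Scheme for $2K\le N$.} Let $s$ attain the maximum. Use $N-K$ stripes per file, privately permuted, and assign roles to servers at random. We read the stripes cyclically, as in \cite{taj}. With probability $P_0$, each of $K/s$ servers sends $s(N-K)$ coded symbols of $W_\theta$, so that every stripe is read at $K$ servers. With probability $P_1$, these servers add to those symbols their symbols of the first $s(N-K)$ stripes of the other file. In that case $K$ further servers send their symbols of the latter stripes, which lets the client cancel them.

The overhead is $sP_1$, and only queries on a single file leak. Choosing $sP_1/P_0=e^{-g(s\mu)-s\mu}$ gives $\frac NK\rho=P_0\mu-P_1g(s\mu)=\mu-\lambda x$. As $\mu$ varies, $\lambda$ takes every nonnegative value, so the first formula follows.

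\emph{Scheme for $2K>N$.} We mix three phases, with roles assigned at random.
\begin{itemize}
\item $K$ servers send their share of $W_\theta$.
\item $2K-N$ servers send both shares, $N-K$ send the undesired share, and $N-K$ send the sum of their shares.
\item $K$ servers send the desired share, and $N-K$ send the undesired share.
\end{itemize}
Each phase yields $K$ shares of $W_\theta$. Only requests for a single share leak. Let $Kp$ and $Kq$ be the expected numbers of such requests for the desired and the undesired file. The phases have $(p,q,x)=(1,0,0)$, $(0,1/c,1)$ and $(1,1/c,1/c)$. A mixture has $\frac NK\rho=\sup_{\mu<\ln2}[\mu p-g(\mu)q]$. The bracket is concave in $\mu$ and linear in the mixture. By the minimax theorem, the least value of $\frac NK\rho+\lambda x$ is the supremum over $\mu$ of the minimum in the statement. Negative $\mu$ may be omitted.

\emph{Converse for $2K>N$.} Write $g=g(\mu)\ge\mu$, and use the admissible score $f_1=\mu(a-b)_+-g(b-a)_+$. Put $p=\overline{(a-b)_+}$ and $q=\overline{(b-a)_+}$. We must show that
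\begin{equation*}
\mu p-gq+\lambda X\ge\min\{\mu,\ \lambda-g/c,\ \mu+(\lambda-g)/c\}.
\end{equation*}
By homogeneity take $g=1$ and $0\le\mu\le1$. The right side is affine in $(\mu,\lambda)$ on each of three polygonal regions, and it does not depend on $\lambda$ for large $\lambda$. As $X\ge0$, it suffices to check the vertices $(0,0)$, $(1,0)$, $(0,1)$, $(1,1+1/c)$ and $(1-1/c,1)$.

The first two follow from $q\le\overline{1-h}\le1/c$, and the third from $q\le\bar b\le X$. For the fourth, averaging \eqref{eq:mds} gives $\bar a\ge1-X/c$, and $p-q=\bar a-\bar b$. The fifth reads $\bar h-1+\bar a-p/c\ge1-1/c$. The numbers $h_n/(c\bar h)$ lie in $[0,1]$ and add up to $N-K$. They are therefore a convex combination of indicator vectors of $(N-K)$-sets, and \eqref{eq:mds} gives $\bar a\ge1-\overline{hy}/c$. Also $p=\overline{(h-y)_+}\le\bar h-\overline{hy}$. So the left side is at least $\bar h(1-1/c)\ge1-1/c$.
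\end{IEEEproof}

\section{Conclusion}

We have determined the rate-privacy trade-off of WPIR under mutual information leakage for any number of files on sufficiently many replicated servers, and for two files on MDS-coded servers. The optimized TSC scheme is optimal at low leakage. At higher rates it pays to download undesired files, or sums of them, in full.

Some cases remain open. We have not computed $N_0(M)$, and our proof needs it to be exponential in $M$. For $M\ge3$ and smaller $N$, we do not know whether \eqref{eq:main} holds outside the ranges of Theorems~\ref{thm:low} and~\ref{thm:mid}. We also leave open MDS-coded storage with more than two files, and colluding servers.

\end{document}
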